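\documentclass[10pt,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vv}[1]{\mathbf{#1}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\Jopt}{\overline{J}_{opt}}

\title{Can Witsenhausen's counterexample be approximated uniformly over the noise?\\ The log-concave and scalar unimodal cases}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Consider Witsenhausen's counterexample with a Gaussian initial state and iid observation noise of variance $1$, differential entropy $h(Z)$ nats, and magnitude below $a$. Grover and Sahai showed that quantization and linear strategies come within a factor $200a^2e^{-2h(Z)}$ of the optimal cost. This factor diverges for long-tailed or sharply peaked noise. We replace it by an absolute constant in two settings: 1) any dimension, with any log-concave noise vector of identity covariance, and 2) the scalar problem, with any unimodal noise, without assumptions on moments or entropy. In each setting we give an expression for the optimal cost up to this constant, and attain it with non-uniform quantizers complemented by linear strategies. The constant is large and is not optimized. In the second setting, affine controllers and uniform quantizers can lose an unbounded factor. For bounded iid noise of arbitrary shape we lower the factor to $(50+11a^2)e^{-2h(Z)}$, which takes the guarantee for uniform noise from $50$ to below $7$.
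\end{abstract}

\section{Introduction}
In Witsenhausen's counterexample~\cite{Wit}, one controller pays to move the state so that another can estimate it through noise. Quantizing the state can beat all linear strategies by an arbitrarily large factor~\cite{MS}. For Gaussian noise, the better of quantization and linear control is within a constant factor of the optimum. This was shown first for infinite vector length~\cite{GSvec}, and then by Grover, Park and Sahai~\cite{GPS} for all finite lengths, with a factor below $1600$. The Gaussian problem has since been understood much more finely. Information embedding sharpens the asymptotic bounds~\cite{GWS}, and recent preprints determine when affine strategies are optimal~\cite{LuLi} and locate the cost at Witsenhausen's benchmark parameters to within $0.01\%$~\cite{Quartz}.

How much of the constant-factor picture survives when the noise is not Gaussian? Grover and Sahai~\cite[Theorem~3]{GS} treat bounded iid noise and obtain the factor $200a^2e^{-2h(Z)}$. To our knowledge this is still the best guarantee for general noise of that kind. It is uniform over the control weight, the state variance and the dimension, but not over the noise law. As they point out, a long tail or a very negative entropy makes it arbitrarily large, and better strategies are then called for. Even for a truncated Gaussian, the guarantee deteriorates without limit as the truncation is relaxed.

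Can one constant serve for a whole class of noise laws? Some structure is presumably needed: when the state and the noise are both arbitrary discrete variables, even very crude approximation is NP-hard~\cite{Olsh}. We keep the Gaussian state and show that two familiar shape assumptions suffice.

The first is log-concavity (Section~\ref{sec:lc}). In every dimension, and for every log-concave noise of identity covariance, the size of one level set of the noise density determines the optimal cost up to an absolute constant. The noise need not be bounded or symmetric, and its coordinates need not be independent. Apart from the value of the constant, this contains the Gaussian constant-factor theorem of~\cite{GPS}.

The second is unimodality, for the scalar problem (Section~\ref{sec:uni}). This class contains arbitrarily heavy tails and arbitrarily sharp peaks, so it exhibits both of the failures noted in~\cite{GS}. The remedy suggested there for long tails is to retune the spacing of the quantizer. We show that no uniform spacing is good enough for the whole class. Our quantizer instead becomes sparse in the tails of the state distribution. There, an outlier is unlikely to land near a quantization point, so the second controller can detect errors that it cannot correct.

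Section~\ref{sec:bdd} returns to the exact setting of~\cite{GS} and improves the numerical factor there. We do not obtain an absolute constant for multimodal noise, or for heavy-tailed noise in more than one dimension.

Several ingredients are borrowed. Our lower bounds apply the information-theoretic bound of~\cite{GSvec,GS} to mixture components of the noise. Charging a strategy for atypical noise is the idea behind the sphere-packing bound of~\cite{GPS}, and decompositions of the \emph{state} law appear in~\cite{Wit,WV}. We also use a two-hypothesis argument in the style of Le Cam; a related overlap penalty is used in~\cite{Quartz}. The vector quantizer combines companding~\cite{Bennett} with the counting argument for independent transversals of Wanless and Wood~\cite{WW}, which builds on Rosenfeld~\cite{Ros}. It plays the role of the lattices of Butler~\cite{Butler} that pack and cover simultaneously.

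\section{Notation and problem statement}
\label{sec:prob}
Vectors in $\R^m$ are bold, $|H|$ is the volume of a set $H$, and $\mathbb{B}(r)$ is the closed Euclidean ball of radius $r$ about the origin. Entropies are in nats, so our $e^{2h(Z)}$ is the $2^{2h(Z)}$ of~\cite{GS}. We write $\E[X;E]$ for $\E[X\mathbf{1}_E]$ and $\varphi$ for the standard normal density. The letters $c,C$ denote positive \emph{absolute} constants that may change from line to line, and $x\asymp y$ means $cy\le x\le Cy$.

The initial state is $\vv{X}_0\sim\mathcal{N}(0,\sigma_0^2\mathbb{I}_m)$, and the noise $\vv{Z}$ is independent of it. A strategy is a pair of Borel maps $(\gamma_1,\gamma_2)$, with
\[
\vv{U}_1=\gamma_1(\vv{X}_0),\qquad \vv{X}_1=\vv{X}_0+\vv{U}_1,\qquad \vv{Y}=\vv{X}_1+\vv{Z},\qquad \vv{U}_2=\gamma_2(\vv{Y}).
\]
For a weight $k>0$, its cost is $k^2P+D$, where
\[
P=\tfrac1m\E\|\vv{U}_1\|^2,\qquad D=\tfrac1m\E\|\vv{X}_1-\vv{U}_2\|^2 .
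\]
The infimum of the cost is $\Jopt$. It does not change if the noise is shifted by a constant. Two linear strategies will recur. \emph{Zero-forcing} sets $\vv{X}_1=0$ and costs $k^2\sigma_0^2$. \emph{Zero-input} sets $\vv{U}_1=0$ and uses the best affine estimator. For noise of identity covariance it costs $J_0:=\sigma_0^2/(\sigma_0^2+1)$.

\subsection{Log-concave noise in any dimension}
\label{sec:lcstat}
Here $\vv{Z}$ has mean $0$, covariance $\mathbb{I}_m$, and an upper semicontinuous log-concave density $f$. For $t>0$ the level set
\[
K_t=\{\vv{z}: f(\vv{z})\ge e^{-t}\max f\}
\]
is a convex body. We measure a set by how much of it fits in a cube of side $\sigma_0$:
\[
w(H)=\sup_{\vv{y}\in\R^m}\big|H\cap(\vv{y}+[0,\sigma_0]^m)\big|^{1/m},\qquad w_t=w(K_t).
\]
The optimal cost will be compared with
\begin{equation}
\Phi=\min\{1,\ \sigma_0^2,\ k^2w_\tau^2\},\qquad \tau=m+\max\{0,\ln(1/k)\}.
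\end{equation}

\subsection{Unimodal noise in the scalar problem}
\label{sec:unistat}
Here $m=1$. The noise may have infinite variance, so we normalize the state instead and take $\sigma_0=1$. The general case follows on replacing $Z$ by $Z/\sigma_0$ and multiplying costs by $\sigma_0^2$. We place the mode at $0$. Thus the law of $Z$ consists of a possible atom at $0$ and a density $f$ that is nondecreasing on $(-\infty,0)$ and nonincreasing on $(0,\infty)$. For $u>0$, let $g(u)=f(u)+f(-u)$ and $F(u)=\Pr(|Z|>u)$. For $0<\Delta\le1$ and $T\ge2$, define
\[
A(\Delta,T)=\E[Z^2;\Delta<|Z|\le T]+F(T),\qquad B(\Delta,T)=e^{-T^2}F(\Delta e^{T^2}).
\]
The optimal cost will be compared with
\begin{equation}
\Psi=\min\Big\{k^2,\ \inf_{0<\Delta\le1,\ T\ge2}\big[k^2\Delta^2+A(\Delta,T)+B(\Delta,T)\big]\Big\}.
\end{equation}

\section{Log-concave models for the noise}
\label{sec:lc}
Let $L=(\max f)^{1/m}$. We use two known facts about log-concave vectors of mean $0$ and identity covariance:
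\begin{equation}
\label{eq:facts}
c\le L\le C,\qquad\qquad \Pr(\|\vv{Z}\|>u\sqrt m)\le e^{1-u}\quad(u\ge1).
\end{equation}
The lower bound on $L$ follows from $-m\ln L\le h(\vv{Z})\le\frac m2\ln(2\pi e)$. The upper bound is the solution of Bourgain's slicing problem by Klartag and Lehec, which gives $f(0)^{1/m}\le C$~\cite[Theorem 1.2, (5), (6)]{KL}, together with $\max f\le e^mf(0)$~\cite{Frad}. For iid noise only the elementary case $m=1$ of this bound is needed. The tail bound is from~\cite[Lemma 5.17]{LV}.

\begin{lemma}
\label{lem:geom}
In the setting of Section~\ref{sec:lcstat}, for $t>0$ and $\lambda\ge1$:
\begin{itemize}
\item[(a)] $w_t\le w_{\lambda t}\le\lambda w_t$ and $w_t\le\min\{\sigma_0,e^{t/m}/L\}$;
\item[(b)] $\Pr(\vv{Z}\notin K_t)\le2^me^{-t/2}$;
\item[(c)] $w_m\ge\min\{1,\sigma_0\}/(156L)$;
\item[(d)] $w(K-K)\le8w(K)$ for every convex body $K$.
\end{itemize}
\end{lemma}
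\begin{IEEEproof}
See Appendix~\ref{app:geom}.
\end{IEEEproof}

\subsection{Upper bound on costs}
\begin{theorem}
\label{thm:lcup}
For the problem of Section~\ref{sec:lcstat}, zero-input, zero-forcing, or a finite vector quantizer attains a cost of at most $C\Phi$.
\end{theorem}
\begin{IEEEproof}
We need quantization points that are close to the state in Euclidean distance, but that cannot be confused under any noise from a given set.
\begin{lemma}
\label{lem:code}
For every convex body $K\subset\R^m$ there is a finite set $\mathcal{Q}$ such that the translates $\vv{q}+K$, $\vv{q}\in\mathcal{Q}$, are disjoint and
$\frac1m\E\,\mathrm{dist}(\vv{X}_0,\mathcal{Q})^2\le Cw(K-K)^2$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:code}.
\end{IEEEproof}
Since $J_0\le\min\{1,\sigma_0^2\}$, it suffices to attain $Ck^2w_\tau^2$. By Lemma~\ref{lem:geom}(c) and~\eqref{eq:facts}, $w_\tau\ge c\min\{1,\sigma_0\}$. So zero-input suffices if $k\ge1$, and zero-forcing suffices if $\sigma_0\le1$.

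Now let $k<1<\sigma_0$, and put $K=K_{12\tau}\cap\mathbb{B}(12\tau\sqrt m)$. Since $\tau\ge m$, Lemma~\ref{lem:geom}(b) and~\eqref{eq:facts} give
\[
\Pr(\vv{Z}\notin K)\le2^me^{-6\tau}+e^{1-12\tau}\le2e^{-5\tau}.
\]
In particular $K$ is a convex body, and $w(K-K)\le8w_{12\tau}\le96w_\tau$. The first controller moves the state to the nearest point of the set $\mathcal{Q}$ of Lemma~\ref{lem:code}, so $P\le Cw_\tau^2$. The second controller outputs $\vv{q}$ if $\vv{Y}\in\vv{q}+K$ for some $\vv{q}\in\mathcal{Q}$, and outputs $\vv{Y}$ otherwise.

The error is zero when $\vv{Z}\in K$, and its norm never exceeds $\|\vv{Z}\|+12\tau\sqrt m$. By~\eqref{eq:facts}, $\E\|\vv{Z}\|^4\le Cm^2$. The Cauchy--Schwarz inequality then gives
\[
D\le C\tau^2e^{-5\tau/2}\le Ce^{-2\tau}\le Ck^2\le Ck^2w_\tau^2 .
\]
Adding $k^2P$ proves the theorem.
\end{IEEEproof}

\subsection{A lower bound on the costs}
For a fixed strategy, $P$ does not depend on the noise law, and $D$ is linear in it. We may therefore bound $D$ separately on each component of a mixture, with the same $P$ every time. Part (a) of the next lemma is the bound of~\cite[Theorem 2]{GS}. We repeat its proof because our noise need not be iid.

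\begin{lemma}
\label{lem:info}
Let $\vv{Z}$ be any noise with a density and finite entropy, and with $v=\frac1m\mathrm{tr\,Cov}(\vv{Z})<\infty$. Put $N=e^{2h(\vv{Z})/m}/(2\pi e)$.
\begin{itemize}
\item[(a)] If $\sqrt P\le p$, then $\sqrt D+p\ge\sigma_0\sqrt{N/((\sigma_0+p)^2+v)}$.
\item[(b)] If $v=1$, then $\Jopt\ge NJ_0/(1+1.92/k^2)$.
\item[(c)] Suppose $\vv{Z}$ is uniform on a set of volume $\omega^m$ inside a cube of side $\sigma_0$. If $P\le\omega^2/100$, then $D\ge\omega^2/100$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
(a) We have $\frac1m\mathrm{tr\,Cov}(\vv{Y})\le(\sigma_0+p)^2+v$, and hence
\[
I(\vv{X}_0;\vv{U}_2)\le h(\vv{Y})-h(\vv{Z})\le\frac m2\ln\frac{(\sigma_0+p)^2+v}{N}.
\]
The Gaussian distortion-rate function gives $\frac1m\E\|\vv{X}_0-\vv{U}_2\|^2\ge\sigma_0^2N/((\sigma_0+p)^2+v)$. The left side is at most $(\sqrt D+p)^2$ by the triangle inequality.

(b) Here $N\le1$. With $x=\sigma_0+p$, the derivative in $p$ of the right side of (a) has magnitude at most $x^2(x^2+1)^{-3/2}\le2\cdot3^{-3/2}$. Thus $\sqrt D+b\sqrt P\ge\sqrt{NJ_0}$, where $b=1+2\cdot3^{-3/2}$ and $b^2<1.92$. By Cauchy--Schwarz, $(\sqrt D+b\sqrt P)^2\le(D+k^2P)(1+b^2/k^2)$.

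(c) Use (a) with $p=\omega/10\le\sigma_0/10$, $v\le\sigma_0^2/4$ and $N=\omega^2/(2\pi e)$. Since $2\pi e(1.21+0.25)<25$, we get $\sqrt D\ge\omega/5-\omega/10$.
\end{IEEEproof}

\begin{theorem}
\label{thm:lclow}
For the problem of Section~\ref{sec:lcstat}, $\Jopt\ge c\Phi$.
\end{theorem}
\begin{IEEEproof}
Let $t=\ln(1/k)$.

\textit{Case 1:} $\sigma_0\le1$ or $t\le6m$. Since $N\ge1/(2\pi eL^2)\ge c$, Lemma~\ref{lem:info}(b) gives $\Jopt\ge c\min\{1,k^2\}\min\{1,\sigma_0^2\}$. In this case Lemma~\ref{lem:geom}(a) gives $w_\tau\le C\min\{1,\sigma_0\}$, and the claim follows.

\textit{Case 2:} $\sigma_0>1$ and $t>6m$. Let $H$ be the intersection of $K_t$ with a cube of side $\sigma_0$, chosen so that $|H|=w_t^m$. (The supremum defining $w_t$ is attained, by continuity and compactness.) On $H$ we have $f\ge L^me^{-t}$. So the noise law is a mixture in which the uniform law on $H$ has weight
\[
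(Lw_t)^me^{-t}\ \ge\ 156^{-m}e^{-t}\ \ge\ e^{-6m-t}\ \ge\ e^{-2t}=k^2,
\]
where the first step uses Lemma~\ref{lem:geom}(c). By Lemma~\ref{lem:info}(c), every strategy has $P>w_t^2/100$ or $D\ge k^2w_t^2/100$. Either way it costs at least $k^2w_t^2/100$. Finally $\tau\le2t$, so $w_\tau\le2w_t$.
\end{IEEEproof}

\subsection{Quantization-based strategies are approximately optimal, uniformly over log-concave noise}
\begin{theorem}
\label{thm:lc}
For all $m$, $k$, $\sigma_0$ and all log-concave noise of identity covariance,
\[
\Jopt\asymp\min\{1,\ \sigma_0^2,\ k^2w_\tau^2\},
\]
and the strategies of Theorem~\ref{thm:lcup} are within an absolute constant factor of the optimum. If the noise is also iid, with marginal density $f_1$, then
\begin{equation}
\label{eq:iid}
\Jopt\asymp\min\{1,\ \sigma_0^2,\ k^2\sigma_0^2,\ k^2\ell^2\},
\end{equation}
where $\ell$ is the length of the interval $I=\{z:f_1(z)\ge e^{-\tau/m}\max f_1\}$.
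\end{theorem}
\begin{IEEEproof}
The first statement combines Theorems~\ref{thm:lcup} and~\ref{thm:lclow}. For~\eqref{eq:iid} we show that $w_\tau\asymp\min\{\sigma_0,\ell\}$. Since $I^m\subset K_\tau$, we have $w_\tau\ge\min\{\sigma_0,\ell\}$. Let $V_1=\ln(\max f_1/f_1)$. By convexity, $|\{V_1\le u\tau/m\}|\le\ell\max\{1,u\}$. On $K_\tau$ we have $\prod_ie^{1-mV_1(z_i)/\tau}\ge1$. Therefore
\[
|K_\tau|^{1/m}\le e\int_\R e^{-mV_1(z)/\tau}dz\le e\ell\int_0^\infty e^{-u}\max\{1,u\}\,du=(e+1)\ell ,
\]
and $w_\tau\le\min\{\sigma_0,(e+1)\ell\}$.
\end{IEEEproof}

\textit{Remark:} For $k<1$, the last term of~\eqref{eq:iid} has order $k^2$ for uniform noise, $k^2(1+\frac1m\ln\frac1k)$ for Gaussian noise, and $k^2(1+\frac1m\ln\frac1k)^2$ for Laplace noise. Within the log-concave class, the shape of the noise affects the order of the cost only when $k$ is exponentially small in $m$.

\section{Unimodal models for the noise}
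\label{sec:uni}
Throughout this section $m=\sigma_0=1$. We write $A$ and $B$ without arguments when these are clear. Since $\Delta\le1\le T/2$ and $g$ is nonincreasing,
\begin{equation}
\label{eq:Afacts}
F(1)\le A(\Delta,T),\qquad T^3g(T)\le4\int_{T/2}^Tu^2g(u)\,du\le4A(\Delta,T).
\end{equation}

\subsection{Upper bound on costs}
\begin{theorem}
\label{thm:uniup}
For the problem of Section~\ref{sec:unistat} and all $0<\Delta\le1$ and $T\ge2$, there is a strategy based on a finite quantizer with $P\le C\Delta^2$ and $D\le C(A+B)$. The strategy depends only on $\Delta$ and $T$.
\end{theorem}
\begin{IEEEproof}
\textit{The strategy.} Let $M=4T$, $r=\min\{1,\Delta e^{T^2}\}$, and $q_j=1/(jr)$ for integers $j\ge1$. The quantization points are of two kinds:
\begin{itemize}
\item \emph{inner} points, the multiples of $3\Delta$ in $[-M,M]$;
\item \emph{outer} points, those $\pm q_j$ with $q_j\ge M+3\Delta$.
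\end{itemize}
Since $q_j-q_{j+1}=rq_jq_{j+1}$ and $r\ge\Delta$, distinct points are at least $3\Delta$ apart. The first controller rounds $X_0$ toward zero to the next quantization point, so $|X_1|\le|X_0|$. Let $\widehat q$ be a quantization point nearest to $Y$. The second controller \emph{accepts} if $|Y|\le2M$ or $|Y-\widehat q\,|\le r$, and then outputs $\widehat q$. Otherwise it \emph{rejects} and outputs $0$.

\textit{First-stage cost.} If $|X_0|\le M$, then $|U_1|\le3\Delta$. For $x>M$ and $j=\lceil1/(rx)\rceil$ we have
\[
0\le x-q_j=xq_j(jr-1/x)\le rx^2 .
\]
Either $q_j$ is an outer point, or the largest inner point exceeds $q_j-6\Delta$. By symmetry, $|U_1|\le6\Delta+rX_0^2\ind{|X_0|>M}$. Moreover
\begin{equation}
\label{eq:gtail}
\E[X_0^4;|X_0|>M]\le e^{-4T^2}\E[X_0^4e^{X_0^2/4}]\le Ce^{-4T^2}.
\end{equation}
Since $r\le\Delta e^{T^2}$, it follows that $P\le C\Delta^2$.

\textit{Second-stage cost.} We bound the contributions of five cases, which cover all outcomes.

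\textit{Case 1:} rejection. Then $|Z|\ge|Y-\widehat q\,|>r$. Since $|Y|>2M$, either $|Z|>M$ or $|X_0|>M$. The squared error is at most $X_0^2$. By independence and~\eqref{eq:gtail}, the contribution is at most $F(M)+Ce^{-T^2}F(r)\le C(A+B)$. When $r=1$, the last step uses~\eqref{eq:Afacts}.

\textit{Case 2:} acceptance and $|Z|\le T$. The error is at most $2|Z|$, and is zero if $|Z|\le\Delta$. The contribution is at most $4A$.

In the remaining cases the controller accepts and $|Z|>T$.

\textit{Case 3:} $|\widehat q\,|\le2|X_1|+2$. The error is at most $3|X_0|+2$, so the contribution is at most $CF(T)\le CA$.

\textit{Case 4:} $|\widehat q\,|>2|X_1|+2$ and $|Y|\le2M$. As $0$ is a quantization point, $|\widehat q\,|\le2|Y|\le4M$. The error is therefore at most $8M$. Given $X_0$, the event $\{|Z|>T,\ |Y|\le2M\}$ has probability at most $4Mg(T)$. By~\eqref{eq:Afacts}, the contribution is at most $CT^3g(T)\le CA$.

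\textit{Case 5:} $|\widehat q\,|>2|X_1|+2$ and $|Y|>2M$. Now $|Y-\widehat q\,|\le r\le1$, so $\widehat q=\pm q_j$ with $q_j>2M-1$. Also $|Z|\ge q_j-1-|X_1|>q_j/2$. Given $X_0$, each such value of $\widehat q$ arises in this case with probability at most $2rg(q_j/2)$, and the error is at most $2q_j$. Since $q_{j+1}\ge q_j/2\ge2T$, we have $rq_j^2\le2(q_j-q_{j+1})$. The contribution is at most
\[
16\sum_{j:\,q_j>2M-1}rq_j^2\,g(q_j/2)\le32\int_{2T}^\infty g(u/2)\,du=64F(T)\le64A .
\]
Adding the five contributions gives $D\le C(A+B)$.
\end{IEEEproof}

\subsection{A lower bound on the costs}
By Khintchine's theorem~\cite[Sec.~V.9]{Feller}, a variable that is unimodal about $0$ can be written as $Z=S\Theta$, where $\Theta$ is uniform on $[0,1]$ and independent of the real random variable $S$. We take $(S,\Theta)$ independent of $X_0$. Conditioning on $S$ allows us to use Lemma~\ref{lem:info}. However, it amounts to telling the second controller whether an outlier has occurred. The next lemma measures the cost of not knowing this.

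\begin{lemma}
\label{lem:overlap}
Suppose that $|Z|\le1$ on an event $E_1$ and $|X_1|\le2$ on an event $E_2$. Let $H\subset\{|y|\ge6\}$ be a Borel set on which the measures $\Pr(Y\in\cdot\,,E_i)$ have densities $\lambda_i$. Then
\[
D\ge\frac1{16}\int_Hy^2\min\{\lambda_1(y),\lambda_2(y)\}\,dy .
\]
\end{lemma}
\begin{IEEEproof}
When $Y=y$, the state $X_1$ lies in $[y-1,y+1]$ on $E_1$ and in $[-2,2]$ on $E_2$. For $y\in H$ these intervals are at least $|y|/2$ apart, so $\gamma_2(y)$ is at least $|y|/4$ away from one of them. Split $H$ into two parts accordingly, and on each part count only the error on the corresponding event.
\end{IEEEproof}

\begin{theorem}
\label{thm:unilow}
For the problem of Section~\ref{sec:unistat}, let $0<\Delta\le1$. For every strategy with $P\le\Delta^2/100$ there is a $T\ge9$ such that $A(\Delta,T)+B(\Delta,T)\le CD$.
\end{theorem}
\begin{IEEEproof}
We may assume $D<\infty$. We write $A(T)$ and $B(T)$, suppressing $\Delta$.

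\textit{Step 1: conditioning on the scale of the noise.} Given $S=s\ne0$, the noise is uniform on the interval $I_s$ with endpoints $0$ and $s$, so $N=s^2/(2\pi e)$ and $v=s^2/12$. Take $p=\Delta/10$ in Lemma~\ref{lem:info}(a). Its right side is at least $\min\{|s|,1\}/5$, because $2\pi e(1.21+1/12)<25$. If $|s|>\Delta$, then $p\le\min\{|s|,1\}/10$, and the conditional second-stage cost is at least $\min\{s^2,1\}/100$. Hence
\begin{equation}
\label{eq:genie}
\E[\min\{S^2,1\};|S|>\Delta]\le100D .
\end{equation}
Since $|Z|\le|S|$, this gives
\begin{equation}
\label{eq:genie2}
\Pr(|S|>1)\le100D,\qquad A(9)\le8100D .
\end{equation}

\textit{Step 2: for every integer $T\ge10$,}
\begin{equation}
\label{eq:dich}
\min\{A(T),B(T)\}\le10^4D .
\end{equation}
Let $\rho=\Delta e^{T^2}$, $E_1=\{\rho<|S|\le1\}$, $\beta=\Pr(E_1)$ and $\eta=\beta\varphi(T)/6$. By~\eqref{eq:genie2}, $F(\rho)\le\beta+100D$. Since $e^{-T^2}\le\varphi(T)/6$,
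\begin{equation}
\label{eq:Bbound}
B(T)\le\eta+100D .
\end{equation}
We may therefore assume $\beta>0$.

We first show that the first controller has too little power to make the density of $Y$ on $E_1$ small over a long range. This density is
\[
\lambda_1(y)=\E\big[|S|^{-1}\ind{y-X_1\in I_S};E_1\big].
\]
Let $I'_s$ be the middle third of $I_s$. On $E_1$, the conditions $y-X_0\in I'_S$ and $|U_1|\le\rho/3$ together imply $y-X_1\in I_S$. For $|y|\le T-1$ and $|s|\le1$ we have $\Pr(y-X_0\in I'_s)\ge|s|\varphi(T)/3$. So for $|y|\le T-1$,
\[
\lambda_1(y)\ge2\eta-\zeta(y),\qquad \zeta(y):=\E\big[|S|^{-1}\ind{y-X_0\in I'_S,\ |U_1|>\rho/3};E_1\big].
\]
By Fubini's theorem, independence, and Chebyshev's inequality,
\[
\int_\R\zeta(y)\,dy=\frac\beta3\Pr(|U_1|>\rho/3)\le\frac{3\beta}{100}e^{-2T^2}\le\frac\eta4 .
\]
Thus $\lambda_1\ge\eta$ on $[-T+1,T-1]$, except on a set of measure at most $1/4$.

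Next let $E_2=\{|X_1|\le2\}$. Since $\E X_1^2\le1.21$, we have $\Pr(E_2)\ge2/3$. If $\pm y\in[j,j+1]$ with $j\ge6$, unimodality gives
\[
\lambda_2(y)=\E[f(y-X_1);E_2]\ge\tfrac23f(\pm(j+3)).
\]
Apply Lemma~\ref{lem:overlap} with $H=\{6\le|y|\le T-3\}$. On at least $3/4$ of each unit interval in $H$ we have $\lambda_1\ge\eta$, so
\[
32D\ge\sum_{j=6}^{T-4}\sum_{\pm}j^2\min\{\eta,f(\pm(j+3))\}
\ge\min\Big\{\eta,\sum_{j=6}^{T-4}j^2g(j+3)\Big\}
\ge\min\Big\{\eta,\tfrac13\E[Z^2;9<|Z|\le T]\Big\}.
\]
The last step uses $\int_{j+3}^{j+4}u^2g(u)\,du\le3j^2g(j+3)$ for $j\ge6$. If $\eta\le32D$, then~\eqref{eq:Bbound} gives $B(T)\le132D$. Otherwise $A(T)\le A(9)+\E[Z^2;9<|Z|\le T]\le8196D$. This proves~\eqref{eq:dich}.

\textit{Step 3: choosing $T$.} If $D=0$, then $F(\Delta)=0$ by~\eqref{eq:genie}, and $A=B=0$. Otherwise let $T$ be the least integer $T\ge9$ with $B(T)\le10^4D$. It exists because $B(T)\to0$. If $T=9$, then~\eqref{eq:genie2} finishes the proof. If $T\ge10$, minimality together with~\eqref{eq:genie2} or~\eqref{eq:dich} gives $A(T-1)\le10^4D$. By~\eqref{eq:Afacts},
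\[
A(T)\le A(T-1)+T^2g(T-1)\le5A(T-1),
\]
so $A(T)+B(T)\le6\cdot10^4D$.
\end{IEEEproof}

\subsection{Quantization-based strategies are approximately optimal, uniformly over unimodal noise}
\begin{theorem}
\label{thm:uni}
For the scalar problem normalized to $\sigma_0=1$, for every $k>0$ and every unimodal noise law, $\Jopt\asymp\Psi$. Zero-forcing or one of the strategies of Theorem~\ref{thm:uniup} is within an absolute constant factor of the optimum.\footnote{If $Z$ is constant, then $\Jopt=\Psi=0$, and this value is attained by zero input.}
\end{theorem}
\begin{IEEEproof}
Zero-forcing and Theorem~\ref{thm:uniup} give $\Jopt\le C\Psi$. For the converse, take any strategy. If $P\ge1/100$, its cost is at least $k^2/100\ge\Psi/100$. Otherwise, Theorem~\ref{thm:unilow} gives $\Psi\le k^2\Delta^2+CD$ for every $\Delta\in(10\sqrt P,1]$. Letting $\Delta$ decrease to $10\sqrt P$ yields $\Psi\le C(k^2P+D)$.

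It remains to see that $\Psi>0$ for nonconstant $Z$, so that some strategy in the family attains $C\Psi$. Choose $\delta\in(0,1]$ with $F(\delta)>0$. Then $A\ge\delta^2F(\delta)$ if $\Delta\le\delta$, and $k^2\Delta^2\ge k^2\delta^2$ otherwise.
\end{IEEEproof}

\subsection{Non-uniform quantizers outperform uniform ones by an unbounded factor}
By a \emph{uniform quantizer} we mean a first controller that moves the state to the nearest point of $\theta+d\mathbb{Z}$, for some offset $\theta$ and step $d>0$. Uniform quantizers and affine first controllers include all three strategies of~\cite[Theorem 1]{GS}.

\begin{theorem}
\label{thm:gap}
Let $m=k=\sigma_0=1$, let $\Lambda$ be sufficiently large, and put $\epsilon=e^{-\Lambda^2}$. Let $Z$ be uniform on $(-\epsilon,\epsilon)$ with probability $1-\epsilon^2$, and uniform on $(-\Lambda,\Lambda)$ otherwise. If the first controller is affine or a uniform quantizer, then for every second controller the cost is at least $c\Lambda\Jopt$.
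\end{theorem}
\begin{IEEEproof}
Since $F(\epsilon)\le\epsilon^2$, Theorem~\ref{thm:uniup} with $\Delta=\epsilon$ and $T=2$ gives $\Jopt\le C\epsilon^2$. So we may assume $P\le\Lambda\epsilon^2$. Let $E_1$ be the event that the narrow noise component is drawn. We claim that the density $\lambda_1$ of $Y$ on $E_1$ is at least $\varphi(\Lambda)/4$ on a set $H\subset[\Lambda/2,3\Lambda/4]$ with $|H|\ge c\sqrt\Lambda$.

If $X_1=\alpha X_0+\theta$, then $(\alpha-1)^2+\theta^2\le\Lambda\epsilon^2$. For large $\Lambda$, the density of $X_1$ exceeds $\varphi(\Lambda)$ on $[0,3\Lambda/4+1]$, and we can take $H=[\Lambda/2,3\Lambda/4]$.

For a uniform quantizer, at least half of $[-1,1]$ is at distance $\min\{d,1\}/8$ or more from the quantization points. Hence $P\ge c\min\{d^2,1\}$, and so $d\le C\sqrt\Lambda\,\epsilon$. Let $H$ consist of the points of $[\Lambda/2,3\Lambda/4]$ at distance less than $\epsilon$ from a quantization point. Then $|H|\ge c\Lambda\min\{1,\epsilon/d\}\ge c\sqrt\Lambda$. For $y\in H$, the interval $(y-\epsilon,y+\epsilon)$ contains at least $\max\{1,2\epsilon/d-1\}\ge\epsilon/d$ quantization points, each of probability at least $d\varphi(\Lambda)$. Thus $\lambda_1(y)\ge(1-\epsilon^2)\varphi(\Lambda)/2$, which proves the claim.

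With $E_2=\{|X_1|\le2\}$, the wide noise component gives $\lambda_2\ge\epsilon^2/(3\Lambda)$ on $H$. Since $\varphi(\Lambda)/4\ge\epsilon^2$, Lemma~\ref{lem:overlap} yields $D\ge c\Lambda^{3/2}\epsilon^2\ge c\Lambda\Jopt$.
\end{IEEEproof}
This noise is bounded and has finite entropy. After rescaling to unit noise variance, it is an instance of the problem in~\cite{GS}. A sharper analysis of the strategies used there therefore cannot give an absolute constant.

\section{Bounded noise of arbitrary shape}
\label{sec:bdd}
\begin{theorem}
Let the noise be iid with variance $1$, finite differential entropy $h(Z)$, and support in $(-a,a)$. For all $m$, $k$ and $\sigma_0$, the best of zero-input, zero-forcing and coordinatewise uniform quantization costs at most
\[
(50+11a^2)\,e^{-2h(Z)}\,\Jopt .
\]
Since $a\ge1$, this factor is at most $61a^2e^{-2h(Z)}$. For uniform noise it is $83/12<7$.
\end{theorem}
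\begin{IEEEproof}
A quantizer of step $2a$ makes no second-stage errors. Averaged over a uniform offset, its power is $\alpha:=a^2/3$, so some fixed offset has $P\le\alpha$. Checking the cases $\sigma_0^2\le\alpha$ and $\sigma_0^2\ge\alpha$ shows that $\min\{\sigma_0^2,\alpha\}\le(1+\alpha)J_0$. So the best of the three strategies costs at most $J_0\min\{1,k^2(1+\alpha)\}$. By Lemma~\ref{lem:info}(b), its ratio to $\Jopt$ is at most
\[
\frac{1+1.92(1+\alpha)}{N}=2\pi e\,(2.92+0.64a^2)\,e^{-2h(Z)}\le(50+11a^2)\,e^{-2h(Z)} .
\]
For uniform noise, $a^2=3$ and $e^{2h(Z)}=12$.
\end{IEEEproof}

\appendices
\section{Level sets of a log-concave density}
\label{app:geom}
We prove Lemma~\ref{lem:geom} by standard convexity arguments. Write $f=L^me^{-V}$, and let $\vv{z}_0$ be a mode, so that $V(\vv{z}_0)=0$. By convexity,
\begin{equation}
\label{eq:contract}
V\big(\vv{z}_0+(\vv{z}-\vv{z}_0)/\lambda\big)\le V(\vv{z})/\lambda\qquad(\lambda\ge1).
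\end{equation}

(a) The sets $K_t$ increase with $t$. The contraction in~\eqref{eq:contract} maps $K_{\lambda t}$ into $K_t$, maps each cube to a cube that is no larger, and divides volumes by $\lambda^m$. Hence $w_{\lambda t}\le\lambda w_t$. The bound $w_t\le\sigma_0$ is immediate, and $L^me^{-t}|K_t|\le1$ gives the other bound.

(b) By~\eqref{eq:contract} with $\lambda=2$, $\int e^{-V/2}\le2^m\int e^{-V}=2^mL^{-m}$. Therefore
\[
\Pr(V(\vv{Z})>t)\le e^{-t/2}L^m\int e^{-V/2}\le2^me^{-t/2}.
\]

(c) By (b) and Markov's inequality, $K_{6m}\cap\mathbb{B}(2\sqrt m)$ has probability at least $1-2e^{-3}-\frac14>\frac12$. Its volume is thus at least $L^{-m}/2$. The unit cubes of the integer grid that meet it lie in $\mathbb{B}(3\sqrt m)$, whose volume is at most $(3\sqrt{2\pi e})^m\le13^m$. So one of these cubes meets $K_{6m}$ in volume at least $(26L)^{-m}$. The contraction with $\lambda=6/\min\{1,\sigma_0\}$ carries this intersection into $K_m$ and into a cube of side $\sigma_0$. Hence $w_m\ge1/(26L\lambda)$.

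(d) After a translation, assume $0\in K$. For $\vv{u}\in K-K$, the set of $\vv{y}$ with $\vv{u}\in\vv{y}+K$ is $\vv{u}-K$. It has volume $|K|$ and lies in $K-2K\subset2(K-K)$. For any cube $Q$ that is a translate of $[0,\sigma_0]^m$, Fubini's theorem gives
\[
|K|\,|(K-K)\cap Q|\le\int_{2(K-K)}|(\vv{y}+K)\cap Q|\,d\vv{y}\le2^m|K-K|\,w(K)^m .
\]
The Rogers--Shephard inequality~\cite{RS}, $|K-K|\le\binom{2m}{m}|K|\le4^m|K|$, completes the proof.

\section{A quantizer whose points pack a given body}
\label{app:code}
We prove Lemma~\ref{lem:code}. By scaling, take $\sigma_0=1$, and write $\omega=w(K-K)>0$. If $\omega>1/6$, the set $\mathcal{Q}=\{0\}$ suffices. Otherwise let $n=\lfloor1/(6\omega)\rfloor\ge1/(12\omega)$.

\textit{Random points.} Let $G(x)=1/(1+e^{-x})$ be the logistic distribution function, and let $\nu$ be the $m$-fold product of the logistic law. The density $G'$ is even and unimodal with maximum $1/4$, so $\sum_{j\in\mathbb{Z}}\sup_{[j,j+1]}G'\le3/2$. Summing over the unit cubes of the integer grid gives
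\begin{equation}
\label{eq:mass}
\nu(\vv{y}+K-K)\le(3\omega/2)^m\le n^{-m}/4\qquad\text{for all }\vv{y}.
\end{equation}
Cut each axis at the points $G^{-1}(j/n)$, $0<j<n$. This partitions $\R^m$ into $n^m$ boxes, each of $\nu$-measure $n^{-m}$. Independently for each box $Q$, draw a point $\xi_Q$ from $\nu$ conditioned on $Q$. Say that distinct boxes $Q,Q'$ \emph{conflict} if $\xi_Q-\xi_{Q'}\in K-K$, that is, if $\xi_Q+K$ meets $\xi_{Q'}+K$. Conditioning on $\xi_Q$ and using~\eqref{eq:mass},
\[
\sum_{Q'\ne Q}\Pr(Q\text{ and }Q'\text{ conflict})\le\tfrac14 .
\]

\textit{Avoiding all conflicts.} This step is a continuous form of~\cite[Corollary 10]{WW}. For a family $\mathcal{I}$ of boxes, let $W(\mathcal{I})$ be the probability that no two of them conflict. We claim that $W(\mathcal{I})\ge\frac12W(\mathcal{I}\setminus\{Q\})$ for every $Q\in\mathcal{I}$. This is clear for a single box. In general, a union bound, independence, and induction on the size of $\mathcal{I}$ give
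\[
W(\mathcal{I}\setminus\{Q\})-W(\mathcal{I})\le\sum_{Q'\in\mathcal{I}\setminus\{Q\}}\Pr(Q\text{ and }Q'\text{ conflict})\,W(\mathcal{I}\setminus\{Q,Q'\})\le\tfrac14\cdot2W(\mathcal{I}\setminus\{Q\}),
\]
which proves the claim. So the event $\mathcal{G}$ that there are no conflicts has positive probability. It is contained in the event that there are no conflicts among the boxes other than $Q$, which is independent of $\xi_Q$. The claim therefore also gives, for every Borel $\psi\ge0$,
\begin{equation}
\label{eq:cond}
\E[\psi(\xi_Q)\mid\mathcal{G}]\le2\,\E[\psi(\xi_Q)].
\end{equation}

\textit{Distortion.} Fix a point of a box $Q$. Let $x$ be one of its coordinates, and let $\xi$ be the same coordinate of $\xi_Q$. Without conditioning on $\mathcal{G}$, the variable $R=G(\xi)$ is uniform on an interval $[(j-1)/n,j/n]$ that contains $u=G(x)$. We claim that
\[
\E\ln^2(R/u)\le2/(nu)^2 .
\]
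If $j=1$, then $nu\le1$ and the left side equals $1+(1+\ln(nu))^2$. Each of these two terms is at most $(nu)^{-2}$. If $j\ge2$, then $R\ge u/2$, so $|\ln(R/u)|\le2|R-u|/u$, while $\E(R-u)^2\le1/(3n^2)$. This proves the claim, and the same bound holds with $1-R$ and $1-u$ in place of $R$ and $u$. Since $\xi-x=\ln\frac Ru-\ln\frac{1-R}{1-u}$, the triangle inequality gives
\[
\E(\xi-x)^2\le\frac2{n^2}\Big(\frac1u+\frac1{1-u}\Big)^2=\frac2{n^2}(2+2\cosh x)^2 .
\]
The standard normal average of $(2+2\cosh x)^2$ is $6+8e^{1/2}+2e^2<34$. Let $\mathcal{Q}=\{\xi_Q\}$. By~\eqref{eq:cond}, the average of $\frac1m\E\,\mathrm{dist}(\vv{X}_0,\mathcal{Q})^2$ over the choice of points, conditioned on $\mathcal{G}$, is at most $136/n^2\le C\omega^2$. Some conflict-free choice attains this bound, which proves the lemma.

\begin{thebibliography}{99}
\bibitem{Wit} H. S. Witsenhausen, ``A counterexample in stochastic optimum control,'' \emph{SIAM J. Control}, vol. 6, no. 1, pp. 131--147, 1968.
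\bibitem{MS} S. K. Mitter and A. Sahai, ``Information and control: Witsenhausen revisited,'' in \emph{Learning, Control and Hybrid Systems}. Springer, 1999.
\bibitem{GSvec} P. Grover and A. Sahai, ``Witsenhausen's counterexample as assisted interference suppression,'' \emph{Int. J. Systems, Control and Communications}, vol. 2, 2010.
\bibitem{GPS} P. Grover, S. Y. Park, and A. Sahai, ``Approximately optimal solutions to the finite-dimensional Witsenhausen counterexample,'' \emph{IEEE Trans. Autom. Control}, vol. 58, 2013. See also arXiv:1003.0514.
\bibitem{GWS} P. Grover, A. B. Wagner, and A. Sahai, ``Information embedding and the triple role of control,'' arXiv:1306.5018.
\bibitem{LuLi} Y. Lu and T. Li, ``Linear optimality in the Witsenhausen's counterexample,'' arXiv:2610.25853.
\bibitem{Quartz} T. Quartz, I. O. Shevchenko, H. De Sterck, and J. Liu, ``Optimal transport, signaling structure and global bounds for Witsenhausen's counterexample,'' arXiv:2612.29310.
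\bibitem{GS} P. Grover and A. Sahai, ``Is Witsenhausen's counterexample a relevant toy?'' arXiv:1009.2528.
\bibitem{Olsh} A. Olshevsky, ``On the inapproximability of the discrete Witsenhausen problem,'' arXiv:1904.05701.
\bibitem{WV} Y. Wu and S. Verd\'u, ``Witsenhausen's counterexample: A view from optimal transport theory,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2011.
\bibitem{Bennett} W. R. Bennett, ``Spectra of quantized signals,'' \emph{Bell Syst. Tech. J.}, vol. 27, 1948.
\bibitem{WW} I. M. Wanless and D. R. Wood, ``A general framework for hypergraph colouring,'' arXiv:2008.00775.
\bibitem{Ros} M. Rosenfeld, ``Another approach to non-repetitive colorings of graphs of bounded degree,'' \emph{Electron. J. Combin.}, vol. 27, 2020.
\bibitem{Butler} G. J. Butler, ``Simultaneous packing and covering in Euclidean space,'' \emph{Proc. London Math. Soc.}, vol. 25, 1972.
\bibitem{KL} B. Klartag and J. Lehec, ``Affirmative resolution of Bourgain's slicing problem using Guan's bound,'' \emph{Geom. Funct. Anal.}, 2025. See also arXiv:2412.15044.
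\bibitem{Frad} M. Fradelizi, ``Sections of convex bodies through their centroid,'' \emph{Arch. Math.}, vol. 69, 1997.
\bibitem{LV} L. Lov\'asz and S. Vempala, ``The geometry of logconcave functions and sampling algorithms,'' \emph{Random Structures Algorithms}, vol. 30, 2007.
\bibitem{Feller} W. Feller, \emph{An Introduction to Probability Theory and Its Applications}, vol. II, 2nd ed. Wiley, 1971.
\bibitem{RS} C. A. Rogers and G. C. Shephard, ``The difference body of a convex body,'' \emph{Arch. Math.}, vol. 8, 1957.
\end{thebibliography}
\end{document}
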